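\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Tcod}{T^{\mathrm{cod}}}
\newcommand{\Tunc}{T^{\mathrm{unc}}}
\newcommand{\Tcut}{T^{\mathrm{cut}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bsi}{\boldsymbol{\sigma}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Node Cooperation in Wired MapReduce:\\ The Largest Speedup over Routing Is $\Theta(\log(1/\gamma))$}
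\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
When each of $K$ nodes maps a fraction $\gamma$ of a dataset, coding shortens the MapReduce shuffle on a shared medium by a factor $K\gamma$, and node cooperation has been proposed as a way to obtain this gain on wired networks too. This work determines, up to a constant factor, the most that coding and cooperation can gain over uncoded routing on the same wired network, when each uses its best dataset assignment. We assume bidirectional point-to-point links with arbitrary topology and capacities, independent intermediate values, equal reduce tasks, and a delay set by the most loaded link. The largest gain over all networks is $\Theta(\log(1/\gamma))$ as $\gamma\to0$. No code, linear or not, gains more than $56(2+\ln(1/\gamma))$, however many nodes there are. Coded MapReduce and its group-based cooperative version gain at most $2$. The logarithmic order is attained by a new cooperative scheme, which uses only XORs, on specially built $16$-regular networks with at most $\exp(O(\gamma^{-8}))$ nodes and on arbitrarily large covers of them. With a larger degree that depends only on $\epsilon$, and on large enough networks of this kind, the scheme spends at most $1+\epsilon$ link transmissions per mapped bit for any fixed $\gamma>0$, almost as if every two nodes were directly connected.
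\end{abstract}

\section{Introduction}

A MapReduce job \cite{dean} runs on $K$ computing nodes in three phases:
\begin{enumerate}
\item in the \emph{mapping phase}, each node processes its share of the dataset and produces intermediate values for all the nodes,
\item in the \emph{shuffling phase}, these values are moved to the nodes that need them, and
\item in the \emph{reduce phase}, each node turns the values it has collected into an output.
\end{enumerate}
The shuffle is an all-to-all exchange, and it often dominates the execution time.

\subsection{Coded MapReduce and node cooperation}

Coded MapReduce (CMR) \cite{cmr,cdc} has each node map a fraction $\gamma$ of the dataset, so that each element is mapped $t=K\gamma$ times. On a shared bus, one XOR then serves $t$ nodes, and the shuffle is $t$ times shorter than without coding. The price is a number of dataset packets that is exponential in $K$ for fixed $\gamma$.

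Parrinello, Lampiris and Elia \cite{ple} lowered this price with Group-based Coded MapReduce (GCMR). Nodes with identical assignments act as one multi-antenna transmitter, and zero-forcing supplies part of the factor $t$. They also observed that the method can run on a wired network, where linear network coding at the switches takes the place of the wireless channel (cf.~\cite{multiserver}). The wireless problem has since been studied in, e.g., \cite{lcw,bww}. Our subject is the wired problem.

\subsection{The wired bottleneck: coding versus routing}

The factor $t$ is measured against a baseline that serves one node at a time. A wired network offers a stronger baseline. It can route many values in parallel, and the replicas can be placed close to the nodes that need them. The relevant question is therefore the following. \emph{On a given network and for a given $\gamma$, how much faster can the best coded and cooperative shuffle be than the best uncoded one?}

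Wan, Ji and Caire \cite{wjc} found the optimal link load when every node has a single link into a fabric of non-coding switches. Coding there reduces the uplink traffic by a factor $t$ and leaves the downlink traffic unchanged. For general undirected networks, flow-cut theorems bound coding gains by a logarithm of the network size \cite{lr,bh}. Whether any gain exists for unicast traffic was long open \cite{lili}. Braverman and He \cite{bh} obtained unbounded gains for multicast traffic, the unicast conjecture of \cite{lili} was then refuted (see \cite{zll}), and the largest gain for $k$ unicast pairs is now known to be $\Theta(\log k)$ \cite{logk}.

These results do not settle our question. The upper bounds grow with the network, so they leave room for a gain that keeps increasing as nodes are added. The lower bounds concern sources and destinations that are chosen together with the network. In a shuffle, every node needs a value from every packet, and the uncoded competitor is free to move the packets.

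We show that for fixed $\gamma$ the gain is bounded independently of $K$, and that its largest value has order $\log(1/\gamma)$. Reaching this order takes a form of cooperation different from that of \cite{ple}, in which nodes that \emph{surround} a receiver at a distance jointly deliver a value and erase its traces.

\subsection{Network model: distributed computing over wired links}

A \emph{network} is a finite connected undirected graph $(V,E)$ with link capacities $c_e>0$. A set $\cK\subseteq V$ of $K$ vertices are the computing nodes, or simply nodes, and the other vertices are switches. The two directions of a link share its capacity. Giving each direction its own capacity $c_e$ changes every delay by a factor of at most $2$.

Fix $\gamma\in[1/K,1)$. The dataset is split into any finite number $S$ of packets $W_s$, with relative sizes $p_s$ that sum to $1$. Each node maps packets of total size at most $\gamma$. Mapping $W_s$ yields an intermediate value $W_s^k$ of $p_sB$ bits for each $k\in\cK$, and node $k$ needs $W_1^k,\dots,W_S^k$. As in \cite{cdc}, the intermediate values are independent and uniformly distributed.

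A shuffle is a predetermined sequence of transmissions over links. Each transmission may be any function of what its sender has mapped or received, so switches may code. If link $e$ carries $f_e$ bits in total, the \emph{shuffling delay} is
\begin{equation}\label{eq:delay}
T=\limsup_{B\to\infty}\ \max_{e\in E}\frac{f_e}{c_eB},
\end{equation}
and the probability of a decoding error must vanish as $B\to\infty$. This is a max-link load, as in \cite{wjc}, and it ignores propagation latency. One unit of delay is $T_c/K$ in the notation of \cite{ple}.

Let $\Tcod$ be the infimum of \eqref{eq:delay} over all assignments and all shuffles. Let $\Tunc$ be the infimum over all assignments and all \emph{uncoded} shuffles. In these, each $W_s^k$ is split arbitrarily, and each piece travels along a path to $k$ from some node that mapped $W_s$. The \emph{speedup over routing} is $\Tunc/\Tcod$, and $g(\gamma)$ is its supremum over all networks with $K\ge1/\gamma$.

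\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $(y)_+=\max\{y,0\}$. The integers modulo $q$ are $\Z_q$. The indicator vector of a set $A$ is $\one_A$, and $\one_e=\one_{\{e\}}$. For $X\subseteq V$, we let $k(X)=|X\cap\cK|$, we let $\partial X$ be the set of links with exactly one end in $X$, and we let $c(\partial X)$ be their total capacity.

\section{Main results}

The first result holds on every network. It uses the cut-set quantity
\begin{equation}\label{eq:cut}
\Tcut=\max_{\emptyset\ne X\subsetneq V}\frac{k(X)\,(1-\gamma k(X))}{c(\partial X)} .
\end{equation}

\begin{theorem}\label{thm:upper}
For every network and every $\gamma\in[1/K,1)$,
\[
\Tcut\le\Tcod\le\Tunc\le56\Big(2+\ln\frac1\gamma\Big)\Tcut .
\]
The last bound is met by an uncoded shuffle with at most $K+|E|+1$ packets, possibly of unequal sizes.
\end{theorem}
\begin{proof}
See Sections~\ref{sec:cutset} to~\ref{sec:minimax}.
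\end{proof}

The second result shows that the logarithm is needed.

\begin{theorem}\label{thm:scheme}
Let $r,q\ge2$ and $D\ge1$ be integers, put $\Delta=2rq$ and $n_0=2(2r-1)^{2D}$, and suppose that
\begin{equation}\label{eq:gamma}
2r(2r-1)^{D-1}q^{-D}\le\gamma<1 .
\end{equation}
There are integers $K_0\le n_0q^{2rn_0}$ and $S\le q^{rn_0+D}$ with the following property. For every multiple $K$ of $K_0$, there is a $\Delta$-regular network with $K$ nodes, unit capacities and no switches, on which an XOR scheme with $S$ equal packets achieves
\begin{equation}\label{eq:ach}
\Tcod\le\frac2\Delta\cdot\frac r{r-1},
\end{equation}
whereas
\begin{equation}\label{eq:routing}
\Tunc\ge\frac2\Delta\sum_{j\ge0}(1-2\gamma\Delta^j)_+\ge\frac2\Delta\Big(\log_\Delta\frac1\gamma-2\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:scheme}.
\end{proof}

Together the two theorems determine the order of the largest speedup.

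\begin{corollary}\label{cor:main}
For every $\gamma\in(0,1)$,
\[
\frac18\log_2\frac1\gamma-1\ \le\ g(\gamma)\ \le\ 56\Big(2+\ln\frac1\gamma\Big).
\]
The lower bound holds on $16$-regular networks for every multiple $K$ of some $K_0$, where both $K_0$ and the number of packets are at most $\exp(O(\gamma^{-8}))$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take $r=2$, $q=4$ and $D=1+\lceil\log_{4/3}(1/\gamma)\rceil$. The left side of \eqref{eq:gamma} is then $(3/4)^{D-1}\le\gamma$, and $n_0=2\cdot9^D=O(\gamma^{-8})$. Now divide \eqref{eq:routing} by \eqref{eq:ach}.
\end{proof}

The scheme also comes close to what any topology could offer.

\begin{corollary}\label{cor:onehop}
For every $\epsilon>0$ there is a degree $\Delta$ such that, for every $\gamma\in(0,1)$, there are arbitrarily large $\Delta$-regular networks with unit capacities whose shuffle uses, as $B\to\infty$, at most $1+\epsilon$ link transmissions for each of the $KB$ mapped bits. No network with the same $K$, $\gamma$ and total capacity is faster by a factor of more than $(1+\epsilon)/(1-\gamma)$.
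\end{corollary}
\begin{proof}
Take $r\ge1+1/\epsilon$ and $q=2r$. The left side of \eqref{eq:gamma} is $(1-\frac1{2r})^{D-1}$, which is at most $\gamma$ for large $D$. By \eqref{eq:ach}, the $K\Delta/2$ links carry at most $\frac r{r-1}KB+o(B)$ bits. On any network each node must receive $(1-\gamma)B-o(B)$ bits (Section~\ref{sec:cutset}). A total capacity of $K\Delta/2$ therefore forces $T\ge2(1-\gamma)/\Delta$.
\end{proof}

Any constant speedup is available even when $\gamma$ is polynomially small in $K$.

\begin{corollary}\label{cor:poly}
For every $G>0$ there are $\delta>0$ and arbitrarily large networks that have $\Tunc/\Tcod\ge G$ at some $\gamma\le K^{-\delta}$.
\end{corollary}
\begin{proof}
Fix $r=2$ and $D>2G$. Let $q\to\infty$ with $\gamma=4\cdot3^{D-1}q^{-D}$ and $K=K_0$, so that $1/\gamma\le K\le n_0q^{4n_0}$. The first $D$ terms of the sum in \eqref{eq:routing} tend to $1$, so the speedup is at least $D/2-o(1)$.
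\end{proof}

Finally we explain why a new scheme was needed. Call a shuffle \emph{group-based} if it is a succession of steps of the following kind. A step has disjoint sets of nodes $\cG_0,\cG_1,\dots,\cG_J$, and it delivers a segment $M_k$ of needed values to each node $k$ of $\cG_1,\dots,\cG_J$. The segments for one group have been mapped by all nodes of the other groups. Only the nodes of $\cG_0$ use mapped values to transmit, while every vertex may code arbitrarily on what it receives during the step. Each receiver decodes exactly, from what it receives in the step and from the segments for the other groups. Each XOR of CMR is such a step, with groups of one node. Each transmission of GCMR is also such a step, whatever network code carries it.

\begin{theorem}\label{thm:two}
On every network, a group-based shuffle of delay $T$ can be replaced by an uncoded shuffle of delay at most $2T$ with the same assignment.
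\end{theorem}
\begin{proof}
See Section~\ref{sec:two}.
\end{proof}

The constant $2$ is best possible. On a star with unit capacities and integer $t$, CMR has delay $(1-\gamma)(1+1/t)$ \cite{wjc}, while $\Tunc=2(1-\gamma)$.

\section{Description of scheme}\label{sec:scheme}

The scheme has two parts. The first is a code for a $2r$-regular subnetwork. It serves all nodes at once, at a cost independent of $D$, provided that each node's value is known to all the nodes reached from it by $D$ non-backtracking steps. The second is an assignment that meets this requirement although each node maps very little. On one fixed subnetwork, a sparsely mapped packet cannot surround every node. We therefore change the subnetwork from session to session, and give each pair of a node and a packet one session in which the packet surrounds the node.

\subsection{Construction of the network}

Erd\H{o}s and Sachs \cite{es} showed that for $d,l\ge3$ there is a simple $d$-regular graph of girth at least $l$ with at most $4\sum_{i=0}^{l-2}(d-1)^i$ vertices. Hence there is a connected $2r$-regular \emph{base graph} of girth at least $2D+1$, whose vertex set $U$ has $|U|\le n_0$.

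By Petersen's theorem, the base graph splits into $r$ two-factors. Orienting their cycles gives permutations $u\mapsto ua_i$ of $U$, for $i\in[r]$. Let $\cA=U\times[r]$ be the set of arcs, where $e=(u,i)$ runs from $u$ to $ua_i$.

Let $F$ be the free group of reduced words in $a_1^{\pm1},\dots,a_r^{\pm1}$, with empty word $1$. For $x\in F$, let $|x|$ be its length and $h(x)$ the sum of its exponents. A reduced word spells a non-backtracking walk in the base graph. By the girth condition, after $j\le D$ steps this walk is at distance exactly $j$ from its start.

The network is an abelian cover, in the sense of voltage graphs \cite{gt}, of the base graph with each arc repeated $q$ times. Consider all triples
\[
v=(u,\bnu,\bmu)\in U\times\Z_q^{\cA}\times\Z_q^{\cA},
\]
and call $u$ the \emph{base} of $v$. For each arc $e=(u,i)$ and each $\xi\in\Z_q$, put a link of \emph{type} $(e,\xi)$ between
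\begin{equation}\label{eq:link}
(u,\bnu,\bmu)\quad\text{and}\quad(ua_i,\ \bnu+\one_e,\ \bmu+\xi\one_e).
\end{equation}
A triple has exactly one link of type $(e,\xi)$ for each $\xi$ and each arc $e$ that meets its base. The graph is therefore simple and $2rq$-regular. We take one connected component as the network. It has $K_0\le n_0q^{2rn_0}$ nodes.

\subsection{Dataset assignment and map phase}

For $o\in U$ and $j\in[D]$, let the \emph{shell} $\cA_j(o)$ consist of the arcs whose two ends are at distances $j-1$ and $j$ from $o$. For such an arc, put $\varepsilon_o(e)=1$ if it points away from $o$, and $\varepsilon_o(e)=-1$ otherwise. For a node $v=(u,\bnu,\bmu)$ and $\bth\in\Z_q^{\cA}$, define $\Psi_o(v,\bth)\in\Z_q^D$ by
\begin{equation}\label{eq:psi}
\Psi_o(v,\bth)_j=\sum_{e\in\cA_j(o)}\varepsilon_o(e)\,(\mu_e-\theta_e\nu_e).
\end{equation}

Split the dataset into $S=q^{|\cA|+D}$ equal packets $W_{\bth,\bsi}$, with $\bth\in\Z_q^{\cA}$ and $\bsi\in\Z_q^D$. A node $v$ with base $u$ maps the packets
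\begin{equation}\label{eq:assign}
\big\{W_{\bth,\Psi_o(v,\bth)}:\ \bth\in\Z_q^{\cA},\ \mathrm{dist}(o,u)=D\big\},
\end{equation}
where the distance is taken in the base graph. There are at most $2r(2r-1)^{D-1}$ choices of $o$. So for each $\bth$, the node maps at most this many of the $q^D$ packets. By \eqref{eq:gamma}, it maps at most a fraction $\gamma$ of the dataset.

\subsection{Shuffle phase}

\paragraph{Sessions}
There is one session for each $(\bla,\bz)\in\Z_q^{\cA}\times\Z_q^D$. It uses only the links whose type $(e,\xi)$ has $\xi=\lambda_e$. Within the session, for $v=(u,\bnu,\bmu)$ and $e=(u,i)$, we write
\[
va_i=(ua_i,\ \bnu+\one_e,\ \bmu+\lambda_e\one_e).
\]
Each map $v\mapsto va_i$ permutes the nodes, so $vx$ is defined for every $x\in F$. The links of the session are the pairs $\{v,va_i\}$, and they are all distinct.

In session $(\bla,\bz)$, a node $v$ with base $o$ is sent the value $W^v_{\bth,\bsi}$, where
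\begin{equation}\label{eq:schedule}
\bth=\bla-\sum_{j=1}^Dz_j\one_{\cA_j(o)},\qquad \bsi=\Psi_o(v,\bth)+\bz .
\end{equation}

\begin{lemma}\label{lem:surround}
For each node $v$, \eqref{eq:schedule} is a bijection from sessions to packets. In each session, the packet scheduled for $v$ has been mapped by $vx$ for every $x\in F$ with $|x|=D$.
\end{lemma}
\begin{proof}
Given $(\bth,\bsi)$, the second equation of \eqref{eq:schedule} determines $\bz$, and the first then determines $\bla$. This proves the first claim.

Now follow the walk from $v$ to $vx$. Its $j$th step lies over an arc $e\in\cA_j(o)$, which it crosses moving away from $o$. The crossing is along the arc if $\varepsilon_o(e)=1$, and against it otherwise. By \eqref{eq:link}, the step adds $\varepsilon_o(e)$ to $\nu_e$ and $\varepsilon_o(e)\lambda_e$ to $\mu_e$. The shells are disjoint, so only coordinate $j$ of $\Psi_o(\cdot,\bth)$ changes, and it increases by
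\[
\varepsilon_o(e)^2(\lambda_e-\theta_e)=z_j .
\]
Hence $\Psi_o(vx,\bth)=\Psi_o(v,\bth)+\bz=\bsi$, whichever word $x$ was followed. The base of $vx$ is at distance $D$ from $o$, so $vx$ maps $W_{\bth,\bsi}$ by \eqref{eq:assign}.
\end{proof}

In particular every packet is mapped somewhere, so $K_0\ge1/\gamma$.

Fix a session. Split the value scheduled for $v$ into $r-1$ streams $M_{v,i}(\tau)$, $i\in[r-1]$, $\tau\in[N]$, each of $N=\lceil B/(S(r-1))\rceil$ bits. Put $M_{v,i}(\tau)=0$ for $\tau\notin[N]$. Since $v=(vx^{-1})x$, Lemma~\ref{lem:surround} says that
\begin{equation}\label{eq:knows}
v\text{ knows }M_{vx^{-1},i}\text{ whenever }|x|=D .
\end{equation}
In the rest of this subsection, sums of bits are modulo $2$.

\paragraph{Transmission}
View $F$ as a $2r$-regular tree, in which edge $(x,j)$ joins $x$ to $xa_j$. For $i\in[r-1]$, put $y_i(x,j)=1$ if both ends of this edge have length at most $D$ and the longer end begins with $a_i$ or $a_i^{-1}$. Put $y_i(x,j)=0$ otherwise. The $2r$ edges at a word $x$ are $(x,j)$ and $(xa_j^{-1},j)$ for $j\in[r]$. Their values are as follows.
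\begin{itemize}
\item If $x=1$, the two edges with $j=i$ have value $1$, and the others have value $0$.
\item If $0<|x|<D$, all of them have the same value, because the longer end of each begins with the first letter of $x$.
\item If $|x|>D$, all of them have value $0$.
\end{itemize}
Define, for $j\in[r]$ and $j\in[r-1]$ respectively,
\begin{align*}
\alpha_i(x,j)&=y_i(x,j)+y_i(xa_j^{-1},j),\\
\beta_i(x,j)&=y_i(xa_j^{-1},j)+y_i(xa_r^{-1},r)+\chi_i(x,j),
\end{align*}
where $\chi_i(x,j)$ is $1$ if $x=1$ and $j=i$, and is $0$ otherwise. The three cases above show that
\begin{equation}\label{eq:support}
\alpha_i(x,j)\text{ and }\beta_i(x,j)\text{ vanish unless }|x|=D .
\end{equation}

In round $\tau$, for each $j\in[r]$, node $v$ sends to $va_j$ the bit
\begin{equation}\label{eq:X}
X_j(v,\tau)=\sum_{i,x}y_i(x,j)\,M_{vx^{-1},i}(\tau-h(x)).
\end{equation}
The sum is over $i\in[r-1]$ and $x\in F$, and it has finitely many nonzero terms. It vanishes unless $1-D\le\tau\le N+D$, so only these $N+2D$ rounds are run.

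Node $v$ need not know the individual terms of \eqref{eq:X}, so we check that it can form their sum. In round $\tau-1$ it received $Y_j(v,\tau)=X_j(va_j^{-1},\tau-1)$, which is $0$ when $\tau=1-D$. Taking $xa_j$ as the new summation variable gives
\begin{equation}\label{eq:Y}
Y_j(v,\tau)=\sum_{i,x}y_i(xa_j^{-1},j)\,M_{vx^{-1},i}(\tau-h(x)).
\end{equation}
Therefore
\begin{multline*}
X_j(v,\tau)=Y_j(v,\tau)\\+\sum_{i,x}\alpha_i(x,j)\,M_{vx^{-1},i}(\tau-h(x)).
\end{multline*}
By \eqref{eq:knows} and \eqref{eq:support}, node $v$ knows every term of the last sum. So each node forwards each incoming bit after adding some bits that it has mapped itself.

\paragraph{Decoding}
For $j\in[r-1]$ and $\tau\in[N]$, equation \eqref{eq:Y} gives
\begin{multline*}
Y_j(v,\tau)+Y_r(v,\tau)=M_{v,j}(\tau)\\+\sum_{i,x}\beta_i(x,j)\,M_{vx^{-1},i}(\tau-h(x)).
\end{multline*}
Again $v$ knows the last sum, by \eqref{eq:knows} and \eqref{eq:support}. It removes this sum and obtains $M_{v,j}(\tau)$.

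\subsection{Reduce phase}

By Lemma~\ref{lem:surround}, after the $S$ sessions node $v$ holds $W^v_{\bth,\bsi}$ for every packet, without error. It can then evaluate its reduce function.

\subsection{Calculation of shuffling delay}

A link of type $(e,\xi)$ is used in the $S/q$ sessions with $\lambda_e=\xi$, and it carries $N+2D$ bits in each. The delay is thus
\[
\lim_{B\to\infty}\frac{S(N+2D)}{qB}=\frac1{q(r-1)}=\frac2\Delta\cdot\frac r{r-1},
\]
which is \eqref{eq:ach}.

Now consider any assignment and any uncoded shuffle on a $\Delta$-regular network with unit capacities and no switches. At most $2\Delta^j$ nodes lie within $j$ hops of a node $k$. So at least a fraction $(1-2\gamma\Delta^j)_+$ of the $B$ bits that $k$ needs must travel more than $j$ hops. Summing over $j$ and $k$, and dividing among the $K\Delta/2$ links, gives the first inequality of \eqref{eq:routing}.

The second inequality is trivial if $\gamma>1/2$. Otherwise let $R=\lfloor\log_\Delta\frac1{2\gamma}\rfloor$. Since $\Delta\ge8$,
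\[
\sum_{j=0}^R(1-2\gamma\Delta^j)\ge R+1-\frac{\Delta}{\Delta-1}\ge\log_\Delta\frac1\gamma-\frac13-\frac87,
\]
which gives the claim.

\subsection{Extension to larger networks}

For $K=bK_0$, take $b$ copies of the network, indexed by $\Z_b$. Choose one link $\{v,v'\}$, and rewire its copies so that $v$ in copy $i$ is joined to $v'$ in copy $i+1$. A graph with even degrees has no bridge, so the result is connected.

Every node keeps its triple and its packets, and every link keeps its type. Each node still has one link of each relevant type, and triples still change along links as in \eqref{eq:link}. The arguments above use nothing else, so they apply with the same $S$. This completes the proof of Theorem~\ref{thm:scheme}.

\subsection{Example of the scheme}

Take $r=2$ and $D=2$, write $a=a_1$ and $b=a_2$, and follow the single bit $m=M_{v,1}(\tau)$. Every node decodes from the XOR of its two incoming bits.
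\begin{itemize}
\item In round $\tau-2$, the nodes $va^{-2}$ and $va^{-1}b^{-1}$, which know $m$, both send it to $va^{-1}$. The two copies cancel in the decoder of $va^{-1}$.
\item In round $\tau-1$, node $va^{-1}$ forwards the copies to $v$ and to $va^{-1}b$. Node $v$ sees only one copy, so it decodes $m$.
\item In round $\tau$, node $v$ forwards $m$ to $va$. Node $vab^{-1}$, which knows $m$, sends a second copy. The two cancel in the decoder of $va$.
\item In round $\tau+1$, node $va$ forwards the copies to $va^2$ and to $vab$.
\end{itemize}
The nodes $va^{-1}b$, $va^2$ and $vab$ know $m$ and erase it on arrival. The bit thus affects no decoder except that of $v$. All nodes can therefore be served at once, with one bit per link and round, which is two link transmissions per delivered bit. For larger $D$ the holders are farther away and can be fewer, while the cost remains two.

\section{Limits on the speedup}

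We first prove Theorem~\ref{thm:upper}. The plan is to give the links arbitrary lengths, to show that the cut-set bound forces each node to have about $1/\gamma$ nodes nearby on average, and to spread the dataset over those nodes.

\subsection{The cut-set bound}\label{sec:cutset}

Let $X\subseteq V$. The nodes in $X$ together map at most a fraction $\gamma k(X)$ of the dataset. From the other packets they need at least $k(X)(1-\gamma k(X))B$ bits, and these are independent of everything initially known in $X$. All that is ever known in $X$ is a function of this initial knowledge and of the bits that enter $X$. By Fano's inequality, at least $k(X)(1-\gamma k(X))B-o(B)$ bits must enter. Hence $\Tcut\le\Tcod$. The inequality $\Tcod\le\Tunc$ is immediate.

\subsection{From cuts to distances}

Give the links lengths $\ell_e\ge0$ with $\sum_ec_e\ell_e=1$, and let $d$ be the shortest-path distance. Let $n(v,\rho)$ be the number of nodes at distance at most $\rho$ from $v$. For a node $k$, put
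\[
A_k=\int_0^\infty\big(1-\gamma\,n(k,\rho)\big)_+\,\mathrm{d}\rho .
\]
Let $\pi_k$ be the probability distribution on $\cK$ that gives mass $\gamma$ to the nodes in order of their distance from $k$, until the total mass is $1$. The last of them may get less than $\gamma$. The integrand above is the mass that $\pi_k$ puts beyond distance $\rho$, so
\begin{equation}\label{eq:Ak}
A_k=\sum_{i\in\cK}\pi_k(i)\,d(k,i).
\end{equation}

The next proof uses the random partition of C\u{a}linescu, Karloff and Rabani \cite{ckr} and the harmonic-sum analysis of Fakcharoenphol, Rao and Talwar \cite{frt}. We count only clusters with few nodes nearby, which stops the sum at $1/\gamma$ terms.

\begin{lemma}\label{lem:metric}
$\sum_{k\in\cK}A_k\le8\,(2+\ln(1/\gamma))\,\Tcut$.
\end{lemma}
\begin{proof}
Order the nodes uniformly at random. For each $\rho>0$, assign every vertex to the earliest node within distance $\rho$ of it, if there is one. The vertices assigned to $v$ form its \emph{cluster}. Call the cluster \emph{light} if $n(v,3\rho)\le1/\gamma$. Let $b_e(\rho)\in\{0,1,2\}$ be the number of light clusters $X$ with $e\in\partial X$.

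By \eqref{eq:cut}, every $X\subseteq V$ satisfies
\[
\sum_{k\in X\cap\cK}(1-\gamma k(X))\le\Tcut\,c(\partial X).
\]
(For $X=V$ the left side is at most $0$.) For a light cluster, every term on the left is nonnegative. If $\gamma\,n(k,4\rho)<1$, then by the triangle inequality the cluster $X$ that contains $k$ is light and has $k(X)\le n(k,4\rho)$. Summing over the light clusters gives
\[
\sum_k\big(1-\gamma\,n(k,4\rho)\big)_+\le\Tcut\sum_ec_e\,b_e(\rho).
\]
Integrating and taking expectations,
\begin{equation}\label{eq:integrated}
\frac14\sum_kA_k\le\Tcut\sum_ec_e\ \E\!\int_0^\infty b_e(\rho)\,\mathrm{d}\rho .
\end{equation}

Fix a link $e$. Let $d(v,e)$ be the distance from $v$ to the nearer end of $e$, and list the nodes as $v_1,v_2,\dots$ by nondecreasing $d(\cdot,e)$. The range $\rho<\ell_e$ contributes at most $2\ell_e$ to the integral.

Suppose that $\rho\ge\ell_e$ and $b_e(\rho)>0$. Then one end of $e$ lies in the light cluster of some $v$. Every node $w$ with $d(w,e)\le\rho$ has $d(v,w)\le2\rho+\ell_e\le3\rho$, so there are at most $1/\gamma$ such nodes. Let $v_i$ be the earliest of them in the random order. Then $i\le1/\gamma$, and $v_i$ precedes $v_1,\dots,v_{i-1}$. The latter event has probability $1/i$ and does not depend on $\rho$.

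If $v_i$ were within $\rho$ of both ends of $e$, both ends would be in its cluster and $b_e(\rho)$ would be $0$. So $d(v_i,e)\le\rho<d(v_i,e)+\ell_e$, which confines $\rho$ to an interval of length $\ell_e$. It follows that
\[
\E\!\int_0^\infty\! b_e(\rho)\,\mathrm{d}\rho\le2\ell_e+\sum_{i\le1/\gamma}\frac{2\ell_e}i\le2\ell_e\Big(2+\ln\frac1\gamma\Big).
\]
Substituting this in \eqref{eq:integrated} proves the lemma.
\end{proof}

\subsection{From distances to an assignment}

Node $k$ would like the dataset to be spread according to $\pi_k$. All these wishes can be met together, up to a constant factor. The argument is a simplified form of the dependent rounding of Charikar and Li \cite{cl}.

\begin{lemma}\label{lem:round}
There is a random nonempty set $\cH\subseteq\cK$ such that every node $k$ has $\Pr(k\in\cH)\le\gamma$ and $\E\,d(k,\cH)\le7A_k$.
\end{lemma}
\begin{proof}
Go through the nodes by nondecreasing $A_k$. Make $k$ a \emph{leader} unless an earlier leader is within distance $4A_k$ of it. Every node $k$ then has a leader $j$ with $d(k,j)\le4A_k$ and $A_j\le A_k$. It is therefore enough to obtain $\E\,d(j,\cH)\le3A_j$ for the leaders. If there is only one leader $j$, let $\cH$ be a single node drawn from $\pi_j$.

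Otherwise, order the pairs of leaders by distance, breaking ties in a fixed way. Let $\{j,\eta(j)\}$ be the first pair that contains $j$. These pairs form a forest, because they would strictly decrease all the way around any cycle. We can thus color the leaders red and blue so that $j$ and $\eta(j)$ always differ.

Put $R_j=d(j,\eta(j))/2$. Distinct leaders $j,j'$ have $d(j,j')>4\max\{A_j,A_{j'}\}$, so $R_j>2A_j$. Also $R_{\eta(j)}\le R_j$. The sets $C_j=\{i\in\cK:d(i,j)<R_j\}$ are disjoint. By \eqref{eq:Ak} and Markov's inequality, $P_j=\pi_j(C_j)>1/2$.

Draw one uniform number $\zeta\in[0,1]$. A red leader $j$ is \emph{open} if $\zeta\le P_j$, and a blue leader $j$ is open if $\zeta\ge1-P_j$. Each open leader $j$ adds to $\cH$ one node drawn from $\pi_j(\,\cdot\mid C_j)$. A node $i\in C_j$ is chosen with probability $\pi_j(i)\le\gamma$, and other nodes are never chosen.

If $j$ is not open, then $\eta(j)$ is open, and it supplies a node within $2R_j+R_{\eta(j)}\le3R_j$ of $j$. Hence $\cH$ is nonempty, and
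\[
\E\,d(j,\cH)\le\sum_{i\in C_j}\pi_j(i)\,d(j,i)+3R_j(1-P_j)\le3A_j .
\]
The last step uses \eqref{eq:Ak} and the fact that $d(j,i)\ge R_j$ outside $C_j$.
\end{proof}

\subsection{Calculation of the uncoded delay}\label{sec:minimax}

A \emph{plan} consists of a nonempty set $\cH\subseteq\cK$ and, for each node $k$, a simple path from $\cH$ to $k$, possibly with no links. Let $\mathcal{P}$ be the polytope of probability distributions on plans that have $\Pr(k\in\cH)\le\gamma$ for all $k$.

Each $p\in\mathcal{P}$ defines an uncoded scheme. There is one packet for each plan, and its size is the probability of the plan. The packet is mapped by $\cH$, and its values follow the paths of the plan. Link $e$ then carries $L_e(p)B$ bits, where $L_e(p)$ is the expected number of paths through $e$.

Since $L_e$ is linear in $p$, the minimax theorem gives
\begin{equation}\label{eq:minimax}
\min_{p\in\mathcal{P}}\max_e\frac{L_e(p)}{c_e}=\max_{\ell}\min_{p\in\mathcal{P}}\sum_e\ell_eL_e(p),
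\end{equation}
where $\ell\ge0$ and $\sum_ec_e\ell_e=1$. For a given $\ell$, take the set $\cH$ of Lemma~\ref{lem:round} together with shortest paths. By Lemma~\ref{lem:metric}, this $p$ has
\[
\sum_e\ell_eL_e(p)\le7\sum_kA_k\le56\Big(2+\ln\frac1\gamma\Big)\Tcut .
\]
Finally, the left side of \eqref{eq:minimax} is a linear program with $K+|E|+1$ constraints besides nonnegativity. A basic optimal solution uses at most that many plans. This completes the proof of Theorem~\ref{thm:upper}.

\subsection{Group-based shuffles}\label{sec:two}

For Theorem~\ref{thm:two} we use the following result of Lov\'asz \cite{lovasz} and Cherkassky \cite{cherkassky}. Let $Z$ be a set of terminals in an undirected capacitated graph. There is a fractional packing of paths, each joining two distinct terminals and meeting no other, such that the paths ending at any $z\in Z$ have total weight equal to the minimum cut between $z$ and $Z\setminus\{z\}$.

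Consider one step of a group-based shuffle, and give each link a capacity equal to the number of bits it carries in that step. Add terminals $z_0,\dots,z_J$. Join $z_0$ to all of $\cG_0$ by edges of capacity greater than $\sum_k|M_k|$. For $j\ge1$, join $z_j$ to each $k\in\cG_j$ by an edge of capacity $|M_k|$.

We claim that for $j\ge1$ the minimum cut between $z_j$ and the other terminals is $\sum_{k\in\cG_j}|M_k|$. The edges at $z_j$ form a cut of this size. Take any other such cut, and let $X\subseteq V$ be the original vertices on the side of $z_j$. If $X$ meets $\cG_0$, the cut contains an edge at $z_0$ and is larger.

Otherwise no vertex of $X$ transmits mapped values, so all signals inside $X$ are determined by the bits that enter $X$. Fix the segments for the other groups. The nodes of $\cG_j\cap X$ decode exactly, so at least $\sum_{k\in\cG_j\cap X}|M_k|$ bits enter $X$. The edges from $z_j$ to $\cG_j\setminus X$ are also in the cut, and they supply the rest of the sum. This proves the claim.

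The packing therefore saturates every edge $\{z_j,k\}$ with $j\ge1$. After the terminals are removed, each receiver $k$ is joined to nodes of other groups by paths of total weight $|M_k|$. Those nodes have mapped $M_k$, so they can route it to $k$ along these paths. Each path is used at most once in each direction, so every link carries at most twice its load in the step. Summing over the steps proves Theorem~\ref{thm:two}.

\section{Conclusion}

On networks of bidirectional point-to-point links, the largest speedup that coding and node cooperation can have over routing is of order $\log(1/\gamma)=\log(K/t)$. For fixed $\gamma$, it stays bounded as nodes are added. The factor $t$ of \cite{cmr,ple} remains correct for its own baseline, but it cannot persist as $K$ grows once the baseline may route in parallel. Our bounds do not apply to shared media or to networks with one-way links.

\subsection{What cooperation saves on a wired network}

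On a shared medium, cooperation lets one transmission serve many receivers. On a wired network, the schemes of \cite{cmr,ple} can turn this into a factor of at most $2$. The scheme of Section~\ref{sec:scheme} instead removes the cost of distance. On its networks, at a fixed degree, routing pays at least of the order of $\log(1/\gamma)$ hops per bit to reach a replica, while the cooperative shuffle pays $r/(r-1)$.

\subsection{Network size and subpacketization}

The upper bound holds for every $K$, and its uncoded scheme needs only $K+|E|+1$ packets. The matching lower bound uses special topologies. Its number of packets does not grow with $K$, but our bounds on that number and on the smallest network are exponential in a power of $1/\gamma$. We have not determined whether the order $\log(1/\gamma)$ can be reached with $K$ polynomial in $1/\gamma$, and in particular with $t=1$. The best constant in Corollary~\ref{cor:main} also remains open.

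\end{document}
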